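# Semi-Supervised Learning with Large Hyperedges: A Sharp Consistency Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational learning on a random geometric hypergraph with $n$ vertices, length-scale $\varepsilon$ and hyperedges of a fixed size $k+1$ is known to be well-posed when $n\varepsilon^p\to0$. We determine how fast $k$ may grow. For uniformly distributed data, clique hyperedges and $p>d\ge2$, the minimizers converge to the $p$-harmonic interpolant of the labels if and only if
$$n\varepsilon^p\exp\big(tk/\sqrt{n\varepsilon^d}\big)\to0\quad\text{for every }t>0.$$
For polynomial length-scales in the well-posed range, this says that $k=o(\sqrt{n\varepsilon^d}\log n)$. We also find a regime in which label propagation and collapse both have probability bounded away from zero. The edge weights stop concentrating well before consistency is lost, so the proof rests on a homogenization argument for nonlinear energies with diverging contrast.

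## 1. Introduction

This paper studies variational semi-supervised learning on hypergraphs whose hyperedges grow with the sample. We use the model of Weihs, Bertozzi and Thorpe [15]. A tuple of $k+1$ points is a hyperedge when all of its pairwise distances are at most $\varepsilon$, and labels are extended by minimizing $p$-th powers of differences within hyperedges. For every fixed $k$, they show that the labels propagate if $n\varepsilon^p\to0$ and that the minimizers collapse to constants if $n\varepsilon^p\to\infty$. These conditions do not involve $k$, so it is natural to ask how large the hyperedges can be before this changes.

If the sampling density $\rho$ is not constant, the limiting weight $\rho^{k+1}$ of [15] degenerates as $k\to\infty$. We consider uniform data. The continuum minimizer is then the same for every $k$, and any failure is caused by sampling alone.

The relevant scale is easy to guess. The number of points in an $\varepsilon$-ball has relative fluctuations of order $(n\varepsilon^d)^{-1/2}$, and the number of hyperedges in the ball behaves like its $k$-th power. The induced edge weights therefore fluctuate by factors of order $e^{\beta}$, where
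$$\beta=k/\sqrt{n\varepsilon^d}.$$

Our first contribution is a necessary and sufficient condition for consistency that covers every sequence $k=k_n$. Consistency survives after the weights stop concentrating at $\beta\asymp1$. It is lost exactly when $\beta$ reaches the order of $\log(1/(n\varepsilon^p))$. In addition, the threshold $n\varepsilon^p\asymp1$ widens into a window in which the outcome is random.

Our second contribution is the method. The weights have typical contrast $e^{C\beta}$ and the domain is $L=1/\varepsilon$ interaction ranges wide. The sharp criterion requires homogenization as soon as the contrast is $L^{o(1)}$, which we prove using isotropy and the condition $p>d$.

Section 2 discusses earlier work and collects our tools. Section 3 states the results, Section 4 proves them, and Section 5 lists open questions.

## 2. Background

### 2.1. Related works

**Consistency of graph and hypergraph learning.** The collapse of Laplacian regularization with few labels was observed in [10, 5]. Slepčev and Thorpe [13] identified the threshold $n\varepsilon^p\asymp1$ on graphs. The closest work to ours is [15], which extends this threshold to the pairwise-aggregation energies of [16] with bounded hyperedge size. The neighborhood hypergraphs of [12, 11] have large hyperedges, but only one for each vertex, so the fluctuations studied here do not arise. That a symmetric statistic changes behavior when its order reaches the square root of the sample size is classical [6].

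**Homogenization.** Graph Laplacians on Poisson clouds of fixed intensity are treated by homogenization in [3]. We use the subadditive Dirichlet quantity of Dal Maso and Modica [4] and a dual quantity in the manner of Armstrong and Smart [2]. From Armstrong and Kuusi [1] we take the idea of selecting scales on which both quantities are almost constant and comparing them there. Their estimate concerns linear equations with contrast $\Theta$ and applies beyond the length $\exp(C\log^2\Theta)$. A bound of that form would only reach $\beta\asymp\sqrt{\log L}$ in our problem, whereas we need the whole range $\beta=o(\log L)$, for a nonlinear energy.

### 2.2. Poisson processes

Let $\mathbb P_a$ be the law of a Poisson process of intensity $a$ on a bounded set $B$. Suppose that $D_yF(\omega)=F(\omega\cup\{y\})-F(\omega)$ is bounded. Then [9, Chapters 18–20]
$$\operatorname{Var}_aF\le a\,\mathbb E_a\int_B(D_yF)^2\,dy,\qquad \frac{d}{da}\mathbb E_aF=\mathbb E_a\int_BD_yF\,dy. \tag{2.1}$$
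Increasing events are positively correlated, as are decreasing events (the Harris inequality). A direct computation gives
$$\mathbb E_a\big[(d\mathbb P_{a'}/d\mathbb P_a)^2\big]=\exp\big(|B|(a'-a)^2/a\big). \tag{2.2}$$

Restrict an iid uniform sample to a region that occupies a fraction $\varphi\le1/2$ of the volume, and compare it with the Poisson process of the same intensity. The usual comparison of binomial and Poisson probabilities shows that the first law has density at most $C$ with respect to the second, and that their total variation distance is at most $\varphi$. Hence tightness and convergence to zero in probability pass from the Poisson process to the sample on such regions. We call this *Poisson comparison*.

### 2.3. Two geometric facts

By Jung's theorem [7], a finite subset of $\mathbb R^d$ of diameter at most 1 lies in a ball of radius $1/\sqrt2$ centered in its convex hull.

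Two sites of $\mathbb Z^d$ are *$*$-adjacent* if their $\ell^\infty$ distance is 1. For a finite $*$-connected set $K$, let $\bar K$ be the set of sites that cannot be joined to infinity by a nearest-neighbor path avoiding $K$. Let $\partial\bar K$ be the set of sites outside $\bar K$ that are $*$-adjacent to $\bar K$, or equivalently to $K$. For $d\ge2$, the set $\partial\bar K$ is nearest-neighbor connected [8, Lemma 2.23], [14].

## 3. Main results

### 3.1. Hypergraph setting

For points $x_1,\dots,x_n\in\Omega$, the energy of [15] is
$$\mathcal E^{(k,p)}_{n,\varepsilon}(v)=\frac1{n^{k+1}\varepsilon^{p+kd}}\sum_{i_0,\dots,i_k=1}^n\ \prod_{0\le a<a'\le k}\eta\Big(\frac{|x_{i_a}-x_{i_{a'}}|}{\varepsilon}\Big)\,|v(x_{i_1})-v(x_{i_0})|^p .$$
Let $u_n$ minimize $\mathcal E^{(k_n,p)}_{n,\varepsilon_n}$ subject to $u_n(x_i)=y_i$ for $i\le N$. For $p>d$, let $u_\infty$ be the unique minimizer of $\int_\Omega|\nabla v|^p$ in $\mathrm W^{1,p}(\Omega)$ under the same constraints. We measure consistency and collapse by
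$$\mathrm{Err}_n=\max_{i\le n}|u_n(x_i)-u_\infty(x_i)|,\qquad \mathrm{Dev}_n=\min_{c\in\mathbb R}\frac1n\sum_{i=1}^n|u_n(x_i)-c| .$$

### 3.2. Assumptions

- **S.1** The space is $\Omega=\mathbb R^d/\mathbb Z^d$, and $p>d\ge2$.
- **D.1** The points $x_i$ are independent and uniform on $\Omega$.
- **D.2** The labels $y_1,\dots,y_N\in\mathbb R$ are fixed and not all equal.
- **W.1** The kernel is $\eta=\mathbf 1_{[0,1]}$.
- **L.1** The length-scale satisfies $\varepsilon_n\to0$ and $n\varepsilon_n^d/\log n\to\infty$.

We assume nothing about the integers $k_n\ge1$.

### 3.3. Theorem statements

Set
$$\beta_n=\frac{k_n}{\sqrt{n\varepsilon_n^d}},\qquad \tau_n=\frac{\log(n\varepsilon_n^p)}{1+\beta_n}.$$

**Theorem 3.1 (Consistency with hyperedges of arbitrary size).** *Assume S.1, D.1, D.2, W.1 and L.1.*

1. *(Well-posed case) $\mathrm{Err}_n\to0$ in probability if and only if $\tau_n\to-\infty$.*
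2. *(Ill-posed case) If $\tau_n\to+\infty$, then $\mathrm{Dev}_n\to0$ in probability.*
3. *(Random case) Suppose that $\tau_n$ is bounded and $\beta_n\to\infty$. There is $c>0$ such that, for every $h>0$,*
$$\liminf_{n\to\infty}\mathbb P(\mathrm{Dev}_n\le h)\ge c .$$
*If moreover $\beta_n=o(\log(1/\varepsilon_n))$, then also $\liminf_{n}\mathbb P(\mathrm{Err}_n\le h)\ge c$.*

The condition $\tau_n\to-\infty$ is the one displayed in the abstract. For bounded $k_n$, parts 1 and 2 give the thresholds of [13, 15]. Substituting a polynomial length-scale gives the following.

**Corollary 3.2 (Largest admissible hyperedges).** *Let $\varepsilon_n=n^{-a}$ with $1/p<a<1/d$. Then $\mathrm{Err}_n\to0$ in probability if and only if*
$$k_n=o\big(\sqrt{n\varepsilon_n^d}\,\log n\big).$$
*Otherwise, along a subsequence, the minimizers collapse with probability bounded away from zero.*

Large hyperedges can also help. If $n\varepsilon_n^p=\log n$, the problem is ill-posed for every fixed $k$. With $\beta_n\asymp\log\log n$, part 3 shows that $u_\infty$ is recovered with probability bounded away from zero.

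**Remark 3.3 (Variants).** The threshold is not an effect of repeated indices: if $k_n=o(n\varepsilon_n^d)$, the theorem also holds with the sum restricted to distinct indices. The sufficiency in part 1, and part 2, also hold for any nonzero combination $\sum_{k\le k_n}\lambda_{k,n}\mathcal E^{(k,p)}_{n,\varepsilon_n}$ with $\lambda_{k,n}\ge0$. The changes are given in Section 4.7.

## 4. Proofs

### 4.1. Reductions and notation

We condition on the labeled points, which are almost surely distinct. Our lower bounds on limiting probabilities do not depend on their positions, so the conditioning is removed by Fatou's lemma.

Dilate space by $L=1/\varepsilon_n$, so that hyperedges have diameter at most 1. We take $L$ to be an integer. In general one replaces the unit cells below by cells of side $L/\lfloor L\rfloor\to1$. Put
$$m=(n-N)\varepsilon_n^d,\qquad \beta=\frac{k-1}{\sqrt m},\qquad \theta=2e^\beta,\qquad \lambda=\lceil\log L\rceil^2,\qquad \Theta=\theta\lambda .$$
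Then $1+\beta\sim1+\beta_n$. We write $p'=p/(p-1)$ and $\Lambda(z,t)=z+[-t,t]^d$. Constants $c,C>0$ do not depend on $n$, which is always taken large.

Let $W(x,y)$ be the number of $(k-1)$-tuples of vertices that form, together with $x$ and $y$, a set of diameter at most 1. Up to a constant factor, the energy is $\sum_{x,y}W(x,y)|v(x)-v(y)|^p$. We call $v$ *harmonic at $x$* if no change of the single value $v(x)$ lowers the energy.

Probabilistic estimates are proved for a Poisson process of intensity $m$ on $\mathbb R^d$. They pass to the unlabeled points by Poisson comparison, after covering the torus by finitely many small regions.

### 4.2. Fluctuations of hyperedge counts

Fix an integer $M_0$ such that the cubes of the lattice $G=M_0^{-1}\mathbb Z^d$, called *small cubes*, have diameter less than $1/25$. For $z\in G$, let $Z(z)$ be the number of $(k-1)$-tuples of unlabeled points in $B(z,3/4)$ that have diameter at most 1. If labeled points are not used in the tuples, then
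$$\mathbf 1_{|x-y|\le1/5}\min_{z\in G\cap B(x,2)}Z(z)\ \le\ W(x,y)\ \le\ \mathbf 1_{|x-y|\le1}\sum_{z\in G\cap B(x,2)}Z(z). \tag{4.1}$$
For the lower bound, take $z$ within $1/25$ of $x$, so that $x,y\in B(z,1/4)$. The upper bound follows from Jung's theorem, since $1/\sqrt2+1/25<3/4$.

**Lemma 4.1 (Size of the fluctuations).** *There is a deterministic $b=b_n$ such that the following hold for every $z\in G$.*

1. *For $t>0$, $\ \mathbb P(|\log Z(z)-b|>t\beta)\le Ct^{-2}+Ce^{-cm}$.*
2. *For each $t\in\mathbb R$, the events $\{\log Z(z)\le b+t\beta\}$ and $\{\log Z(z)\ge b+t\beta\}$ have probabilities bounded away from zero.*
3. *If every small cube in $B(z,3/4)$ contains at least $m_0=\lceil mM_0^{-d}/4\rceil$ points, then adding a point multiplies $Z(z)$ by a factor in $[1,e^{(k-1)/m_0}]\subset[1,e^\beta]$.*

*Proof.* Let $z=0$, $B=B(0,3/4)$ and $j=k-1$. The case $j=0$ is trivial. For a configuration $\omega$ in $B$, let $Z_l(\omega)$ count its $l$-tuples of diameter at most 1. Call $\omega$ *dense* if it satisfies the hypothesis of part 3.

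For such a tuple $S$, let $S^*$ be the set of points of $B$ within distance 1 of every entry of $S$. If $o\in B$ is the center given by Jung's theorem, then $S^*\supset B(\tfrac56o,\tfrac18)$. Thus $S^*$ contains a small cube, and for dense $\omega$,
$$m_0Z_l(\omega)\le Z_{l+1}(\omega)\le|\omega|\,Z_l(\omega). \tag{4.2}$$
Let $f_l(y)$ be the fraction of these $l$-tuples for which $y\in S^*$. Then $\int_Bf_l\ge c$. Sorting tuples by the number of entries equal to a new point $y$ gives
$$Z_j(\omega\cup\{y\})=Z_j(\omega)+\sum_{l=1}^j\binom jlZ_{j-l}(\omega)f_{j-l}(y). \tag{4.3}$$
By (4.2), the right side is at most $(1+1/m_0)^jZ_j(\omega)$, which proves part 3.

The right side is also at least $(1+(H-1)f(y))Z_j(\omega)$, where $H=(1+1/|\omega|)^j$ and $f$ is a convex combination of the $f_l$. By concavity, $\log(1+(H-1)f)\ge f\log H$. Hence
$$\int_BD_y\log Z_j(\omega)\,dy\ge cj/|\omega|. \tag{4.4}$$

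For an arbitrary $\omega$, add copies of the center of each deficient small cube until that cube holds $m_0$ points. Let $F(\omega)$ be the value of $\log Z_j$ on the result. Adding a point to $\omega$ either adds a point to the completed configuration or exchanges one. Part 3 therefore gives $|D_yF|\le j/m_0$.

For intensities $a\in[m/2,2m]$, the configuration is dense and has at most $Cm$ points with probability at least $1-Ce^{-cm}$. By (2.1) and (4.4),
$$\operatorname{Var}_aF\le C\beta^2,\qquad \frac d{da}\mathbb E_aF\ge\frac{cj}m .$$
Part 1 follows from Chebyshev's inequality with $b=\mathbb E_mF$.

For $a=m\pm\sigma\sqrt m$, the mean of $F$ moves by at least $c\sigma\beta$ in the corresponding direction. If $\sigma=\sigma(t)$ is large, the corresponding event of part 2 has $\mathbb P_a$-probability at least $1/2$. By (2.2) and the Cauchy–Schwarz inequality, its $\mathbb P_m$-probability is at least $\frac14e^{-|B|\sigma^2}$. ∎

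We normalize the weights and the energy by
$$w=e^{-b}W,\qquad E(u,A)=m^{-2}\sum_{x,y\in A}w(x,y)|u(x)-u(y)|^p,$$
and write $E(u)$ when $A$ is the whole torus.

Let $A_n(t)$ be the event that $\log Z(z)\le b+t\beta$ for all $z\in G\cap\bigcup_{i\le N}\Lambda(x_i,7)$. Define $B_n(t)$ with the reverse inequality. Lemma 4.1, the Harris inequality and Poisson comparison give
$$\liminf_n\mathbb P(A_n(t))>0,\qquad \liminf_n\mathbb P(B_n(t))>0\qquad(t\in\mathbb R), \tag{4.5}$$
$$\liminf_n\mathbb P\big(A_n(t)\cap B_n(-t)\big)\ge1-Ct^{-2}\qquad(t>0). \tag{4.6}$$

### 4.3. Local estimates

The extreme weights on the torus are too large or too small for our purposes. We show that they are confined to small isolated regions.

A small cube is *regular* if it contains between half and twice its expected number of unlabeled points. A site $z\in\mathbb Z^d$, and its cell $z+[0,1)^d$, are *good* if all small cubes in $\Lambda(z,6)$ are regular and $|\log Z-b|\le T\beta$ on $G\cap\Lambda(z,6)$. By (4.1) and Lemma 4.1(3), for good $z$,
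$$\theta^{-C_0}\mathbf 1_{|x-y|\le1/5}\le w(x,y)\le\theta^{C_0}\qquad\text{for }x,y\in\Lambda(z,3), \tag{4.7}$$
whether or not a labeled point is present.

Goodness has a bounded range of dependence and fails with probability at most $CT^{-2}+o(1)$. A self-avoiding $*$-path of $t$ sites contains $ct$ sites whose states are independent. By counting paths, we can fix $T=T(d)$ so that the $*$-cluster of bad sites containing a given site has diameter at least $t$ with probability at most $Ce^{-t}$.

Call a region *tame* if its small cubes are regular and it meets no bad cluster of diameter exceeding $\lambda/20$. By L.1, a region of diameter $CL$ is tame outside an event whose probability is smaller than every power of $1/L$. We work in tame regions and ignore larger clusters in the following definitions, which are therefore local.

By Section 2.3, the sets $\bar K$ of two bad clusters are either nested, or disjoint and not $*$-adjacent. We call the maximal ones *holes*. The boundary $\partial H$ of a hole is connected and consists of good sites outside all holes.

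Let $\varrho_z$ be 2 plus the largest diameter of a hole within $\ell^\infty$ distance 1 of $z$, or 2 if there is none. Let $R_y=\#\{z:y\in\Lambda(z,\varrho_z)\}$. The variables $\varrho_z$ have uniform exponential tails. Hence all moments of $\varrho_z$ and $R_y$ are bounded uniformly in $n$.

Given a function $u$ on the vertices, let $\bar u_z$ be its mean over the unlabeled points in the cell of $z$. Define its *profile* $U$ by $U(z)=\bar u_z$ outside the holes. On a hole $H$, let $U$ be the average of $\bar u_y$ over $y\in\partial H$. Finally, put
$$\xi(z)=E(u,\Lambda(z,3))^{1/p},\qquad g(z)=\sum_{y\in\mathbb Z^d\cap\Lambda(z,\varrho_z)}\xi(y).$$

**Lemma 4.2 (Control by the local energy).** *For nearest neighbors $z,z'$,*
$$|U(z)-U(z')|\le\theta^Cg(z). \tag{4.8}$$
*If $u$ is harmonic at the unlabeled vertices of $\Lambda(z,\lambda)$, then every vertex $x$ in the cell of $z$ satisfies*
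$$|u(x)-U(z)|\le\theta^Cg(z)+\max_{i\le N:\ x_i\in\Lambda(z,\lambda)}|u(x_i)-U(z)|, \tag{4.9}$$
*where an empty maximum is zero. For a set $A$ of sites and $A^+=\bigcup_{z\in A}\Lambda(z,\lambda)$,*
$$\sum_{z\in A}g(z)\le C\Big(\sum_{y\in A^+\cap\mathbb Z^d}R_y^{p'}\Big)^{1/p'}E(u,A^+)^{1/p},\qquad \sum_{z\in A}g(z)^p\le\lambda^CE(u,A^+). \tag{4.10}$$

*Proof.* Points in the same or adjacent small cubes are within distance $1/5$. Chaining the means over small cubes and using (4.7) gives, for good $z$,
$$\frac1m\sum_{x\in\Lambda(z,3)}|u(x)-\bar u_z|^p\le C\theta^{C_0}\xi(z)^p. \tag{4.11}$$
In particular, $|\bar u_z-\bar u_{z'}|\le\theta^C\xi(z)$ for neighbors $z'$ of $z$. Summing along paths in the connected boundary of a hole proves (4.8).

Suppose that $u$ is harmonic at a vertex $x$ in a good cell $z$. Comparing $u(x)$ with the competitor $\bar u_z$ gives
$$|u(x)-\bar u_z|^p\sum_{y\ne x}w(x,y)\le2^p\sum_{y\ne x}w(x,y)|u(y)-\bar u_z|^p .$$
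By (4.7) and (4.11), $|u(x)-\bar u_z|\le\theta^C\xi(z)$. Every edge that leaves a hole $H$ ends in a cell of $\partial H$, so the maximum principle in $H$ yields (4.9). Both bounds in (4.10) follow from Hölder's inequality. ∎

We also need coordinate functions of moderate energy. Among the unlabeled points, call an edge *heavy* if $w>\theta^{C_0}$. Let $\pi(x)$ be the barycenter of the component of $x$ in the graph of heavy edges. This map does not depend on the position or orientation of the lattice. By (4.7), heavy edges have both endpoints in bad cells. Hence, for $x,y$ in the cells of $z,z'$,
$$|\pi(x)-x|_\infty\le\varrho_z,\qquad w(x,y)|\pi(x)-\pi(y)|^p\le\theta^C(\varrho_z+\varrho_{z'})^p. \tag{4.12}$$

### 4.4. Collapse

Let $J_n=\max\{|u_n(x)-y_i|:i\le N,\ |x-x_i|\le1\}$. When the torus is tame, $u_n$ and $J_n$ are bounded by the maximum principle.

**Proposition 4.3 (Weakly attached labels).** *There are $C_1=C_1(d,p)$ and a tight sequence $M_n$ such that, if the torus is tame and $A_n(t)$ holds,*
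$$\mathrm{Dev}_n\le M_n\left(\frac{e^{(t+C_1)\beta}J_n^{p-1}}{n\varepsilon_n^p}\right)^{1/p}+o(1).$$

*Proof.* Apply the $\ell^1$ Poincaré inequality on the discrete torus to the profile of $u_n$, and use (4.8). On cells farther than $\lambda$ from the labels, use (4.9). The remaining cells contain a fraction $o(1)$ of the vertices. By (4.10),
$$\mathrm{Dev}_n\le\theta^CL^{1-d}\sum_zg(z)+o(1)\le\theta^C\Big(L^{-d}\sum_yR_y^{p'}\Big)^{1/p'}\big(L^{p-d}E(u_n)\big)^{1/p}+o(1).$$
The factor involving $R_y$ is tight.

Now test the Euler–Lagrange equation with $u_n-\sum_{i\le N}y_i\mathbf 1_{\{x_i\}}$. This gives
$$E(u_n)=\frac2{m^2}\sum_{i\le N}y_i\sum_xw(x_i,x)|y_i-u_n(x)|^{p-2}(y_i-u_n(x))\le\frac Cm\,e^{(t+1)\beta}J_n^{p-1},$$
where we used (4.1) and Lemma 4.1(3). Since $mL^{d-p}\sim n\varepsilon_n^p$, the claim follows. ∎

### 4.5. Homogenization in high contrast

In this subsection and the next, we assume that $\beta=o(\log L)$. Then
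$$\delta:=(\log\Theta/\log L)^{1/2}\to0,$$
and $L^\delta=\Theta^{1/\delta}$ exceeds every fixed power of $\Theta$. Fix $\kappa=(1-d/p)/4$ and an exponent $r\ge2p$ with $d/r\le\kappa$.

#### 4.5.1. Two subadditive quantities

Let $Q$ be a cube made of cells, with side between $L^{1/2}$ and $L$. Let $Q^\circ$ be the set of sites $z$ with $\Lambda(z,\lambda)\subset Q$. Using unlabeled points only, define a normalized energy and a mean slope by
$$\|u\|_Q=\Big(\frac{E(u,Q)}{|Q|}\Big)^{1/p},\qquad \ell_i(u,Q)=\frac1{|Q|}\sum_{z\in Q^\circ}\big(U(z+e_i)-U(z)\big).$$
Writing $\pi_i$ for the $i$-th coordinate of $\pi$, set
$$\alpha_i(Q)=\min\{\|u\|_Q:u=\pi_i\text{ within distance }2\lambda\text{ of }\partial Q\},$$
$$\gamma_i(Q)=\max\{\ell_i(u,Q):\|u\|_Q\le1\}.$$
We set both equal to 1 if the $\lambda$-neighborhood of $Q$ is not tame. They depend only on the points within distance $C\lambda$ of $Q$. Their laws do not depend on $i$, or on the position or orientation of the lattice. Let $\bar\alpha(t)$ and $\bar\gamma(t)$ be their $L^r(\mathbb P)$ norms for a cube of side $t$.

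The sum defining $\ell_i$ telescopes. It therefore equals $1+o(1)$ on the minimizer for $\alpha_i(Q)$, and so $\alpha_i(Q)\gamma_i(Q)\ge1/2$. Together with (4.8), (4.10) and (4.12), this gives
$$\Theta^{-C}\le\alpha_i(Q),\gamma_i(Q)\le\Theta^C,\qquad \bar\alpha(t)\le\theta^C. \tag{4.13}$$

Suppose that $Q$ has a tame neighborhood and is tiled by cubes $Q'$ of side $t\ge L^{1/2}$. The boundary layers of the tiles occupy a fraction $C\lambda/t$ of $Q$. By (4.8) and (4.10),
$$|\ell_i(u,Q)-\operatorname{avg}_{Q'}\ell_i(u,Q')|\le\Theta^Ct^{-1/p'}\|u\|_Q. \tag{4.14}$$
It follows that
$$\alpha_i(Q)^p\le(1+L^{-c})\operatorname{avg}_{Q'}\alpha_i(Q')^p,\qquad \gamma_i(Q)^{p'}\le(1+L^{-c})\operatorname{avg}_{Q'}\gamma_i(Q')^{p'}. \tag{4.15}$$
For the first inequality, join the minimizers on the tiles and bound the edges between tiles by (4.12). For the second, use (4.14), Hölder's inequality and $\sum_{Q'}E(u,Q')\le E(u,Q)$. In both cases, (4.13) turns the additive error into a relative one. Consequently, $\bar\alpha$ and $\bar\gamma$ are nonincreasing along powers of two, up to a factor $1+o(1)$.

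#### 4.5.2. Choice of scale

Let $s$ maximize $t^\delta\bar\alpha(t)\bar\gamma(t)$ among the powers of two in $[L^{1/2},L^{1-\delta}]$. Put $\alpha=\bar\alpha(s)$ and $\gamma=\bar\gamma(s)$. Comparing $s$ with the largest admissible $t$, and using $\Theta=L^{\delta^2}$, we find $s\ge\frac12L^{1-C\delta}$. Maximality and monotonicity give, for powers of two $t\in[L^{1/2},s]$,
$$1-o(1)\le\frac{\bar\alpha(t)}\alpha,\ \frac{\bar\gamma(t)}\gamma\le(1+o(1))\Big(\frac st\Big)^\delta. \tag{4.16}$$
Let $s'$ be a power of two comparable to $\delta s$. Then $s/s'\to\infty$ and $(s/s')^\delta\to1$.

**Lemma 4.4 (Concentration).** *For a cube $Q'$ of side $s'$, both $(\alpha_i(Q')/\alpha)^p$ and $(\gamma_i(Q')/\gamma)^{p'}$ tend to 1 in $L^2(\mathbb P)$. For a cube $Q$ of side $s$, both $\alpha_i(Q)/\alpha$ and $\gamma_i(Q)/\gamma$ tend to 1 in probability.*

*Proof.* Put $X(\cdot)=(\alpha_i(\cdot)/\alpha)^p$, and let $Y$ be the average of $X(Q')$ over the tiles of $Q$. By (4.16), $\|X(Q')\|_{r/p}\to1$. The tiles split into $2^d$ families, each consisting of independent variables. The Marcinkiewicz–Zygmund inequality therefore gives $\|Y-\mathbb EX(Q')\|_{r/p}\to0$.

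By (4.15), $\|Y\|_{r/p}\ge1-o(1)$. Hence $\mathbb EX(Q')\to1$. Since $r/p\ge2$, this forces $X(Q')\to1$ in $L^2$.

We now have $Y\to1$ in $L^{r/p}$ and $\|X(Q)\|_{r/p}=1$, while $X(Q)\le(1+o(1))Y$ outside a negligible event. Thus $X(Q)\to1$ in probability. The proof for $\gamma_i$ is the same, with $p'$ in place of $p$. ∎

#### 4.5.3. Compactness and the lower bound

The remaining arguments involve finitely many tight sequences of random variables, and countably many sequences that tend to zero in probability. Call a sequence of realizations *typical* if the former are bounded along it and the latter tend to zero. By a diagonal argument, any events whose probabilities do not tend to zero contain a typical sequence, indexed by a subsequence of $n$. It therefore suffices to argue along typical sequences. Constants may now depend on the sequence.

We treat two cases together:

- **(I)** the Poisson process, with $S=s$ and $O=(0,1)^d$;
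- **(II)** the sample, with $S=L$ and $O=\Omega$.

In both cases, $S=L^{1-o(1)}$.

**Proposition 4.5 (Compactness and lower bound).** *Along a typical sequence, let $v_n$ be functions on the vertices of $SO$ such that $I_n:=\gamma^pS^{p-d}E(v_n,SO)$ is bounded.*

1. *Their profiles satisfy $|U_n(z)-U_n(z')|\le C(|z-z'|/S)^\kappa$ when $z/S$ and $z'/S$ lie in a fixed compact subset of $O$. On the same set, $\theta^Cg\to0$ uniformly, for every fixed $C$.*
2. *If $v_n(S\,\cdot)$ converges locally uniformly on the vertices to a continuous function $V$, then $\int_O|\nabla V|^p\le\liminf I_n$.*

*Proof.* (1) Write $E=E(v_n,SO)$. Consider adjacent dyadic cubes $Q'$ and $Q'+te_i$ of side $t$ near the compact set. The difference of the means of $U_n$ on them is
$$\sum_{a=0}^{t-1}t^{-d}\sum_{z\in Q'+ae_i}\big(U_n(z+e_i)-U_n(z)\big). \tag{4.17}$$

For $t\ge L^{1/2}$, let $K_t$ be the maximum of $\operatorname{avg}_a\gamma_i(Q'+ae_i)/\gamma$ over all directions $i$ and the $O((S/t)^d)$ dyadic cubes. Treating the boundary layers as in (4.14), we bound the absolute value of (4.17) by
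$$2t\gamma K_t(E/t^d)^{1/p}\le CK_t(t/S)^{4\kappa}.$$
By (4.16) for $t\le s$, and by monotonicity for $t>s$,
$$\mathbb EK_t\le C(S/t)^{d/r}\bar\gamma(t)/\gamma\le C(S/t)^{2\kappa}.$$
Thus $\sum_t(t/S)^{3\kappa}K_t$ is tight, and (4.17) is $O((t/S)^\kappa)$ along typical sequences.

For $t<L^{1/2}$, the estimates (4.8) and (4.10) bound (4.17) by $\Theta^C(t/S)^{4\kappa}\le(t/S)^\kappa$. Chaining over dyadic cubes proves the Hölder estimate. Finally, $\theta^Cg\le\Theta^CE^{1/p}\le\Theta^CS^{-4\kappa}\to0$.

(2) Let $P\subset O$ be a small closed cube of any orientation, and let $e$ be one of its edge directions. Align the lattice with $SP$, with a vertex at a corner of $SP$ and first axis $e$. Let $Q\subset SP$ be the largest cube at that corner made of tiles of side $s'$. By (4.15) and Lemma 4.4, $\gamma_1(Q)\le(1+o(1))\gamma$.

For any lattice, the profile is an average of nearby values of $v_n$. Telescoping therefore gives
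$$S\,\ell_1(v_n,Q)\to|P|^{-1}\int_P\partial_eV,$$
where the integral denotes the difference of the integrals of $V$ over two opposite faces. Since $|\ell_1(v_n,Q)|\le\gamma_1(Q)\|v_n\|_Q$, every finite family of disjoint cubes satisfies
$$\sum_P|P|^{1-p}\Big|\int_P\partial_{e(P)}V\Big|^p\le\liminf I_n .$$
We obtain this first for cubes in a countable dense collection, and then for all small cubes by continuity.

By convexity and translation, mollifications of $V$ obey the same bound on compact subsets of $O$. For a smooth function, the supremum of the left side is the integral of $|\nabla\cdot|^p$, as one sees by aligning small cubes with its gradient. Letting the mollification radius tend to zero proves the claim. ∎

#### 4.5.4. The two quantities agree

A direct cutoff would cost a power of the contrast. We instead construct a cutoff from the minimizers on small tiles and apply it by truncation.

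**Proposition 4.6.** $\limsup_n\alpha\gamma\le1$.

*Proof.* Take a typical sequence in case (I), and let $Q=[0,s)^d$.

*Step 1: the maximizer for $\gamma_1(Q)$ is almost affine.* Scale a maximizer $v$ so that $\|v\|_Q=1/(\gamma s)$. Then $s\ell_1(v,Q)\to1$ by Lemma 4.4. Since $\ell_1$ telescopes, it does not involve vertices farther than $2\lambda$ from $\partial Q$, so $v$ is harmonic at those vertices.

Subtract a constant and pass to a subsequence. By Proposition 4.5 and (4.9), $v(s\,\cdot)$ converges locally uniformly to some $V$ with $\int_O|\nabla V|^p\le1$.

Apply (4.14) with tiles of side $s'$. By Hölder's inequality and Lemma 4.4, the tiles within distance $hs$ of $\partial Q$ contribute at most $Ch^{1/p'}+o(1)$ in absolute value to $s\ell_1(v,Q)$. The contribution of the other tiles converges to $\int_{(h,1-h)^d}\partial_1V$. Letting $h\to0$ gives $\int_O\partial_1V=1$.

Equality therefore holds in Jensen's inequality, and $\nabla V=e_1$. We normalize $V$ to be the first coordinate function.

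*Step 2: correcting the boundary values.* Let $\chi_i$ be obtained by joining the minimizers for $\alpha_i(Q')$ on the tiles of side $s'$. By the maximum principle, $\chi_i$ is within $2s'$ of the $i$-th coordinate function. Set
$$\psi=\Big(\min_i\min\{\chi_i,\ s-\chi_i\}-3s'\Big)_+,\qquad \tilde v=\operatorname{median}(\chi_1-\psi,\ sv,\ \chi_1+\psi).$$
Within distance $s'$ of $\partial Q$ we have $\psi=0$, so $\tilde v$ is admissible for $\alpha_1(Q)$. We also have $\psi\ge\operatorname{dist}(\cdot,\partial Q)-5s'$. By Step 1, for fixed $h>0$ and large $n$, it follows that $\tilde v=sv$ at distance more than $hs$ from $\partial Q$.

Along any edge, the increment of a median or a minimum of functions is bounded by the largest increment of those functions. Let $A$ be the union of the tiles within distance $2hs$ of $\partial Q$. Then
$$\alpha_1(Q)^p\le\frac{E(sv,Q)}{|Q|}+\frac C{|Q|}\sum_iE(\chi_i,A)\le\gamma^{-p}+(Ch+o(1))\alpha^p,$$
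where we used Lemma 4.4 on the tiles and (4.12) between them. The left side is $(1+o(1))\alpha^p$. Letting $n\to\infty$ and then $h\to0$ proves the claim, because $\alpha\gamma$ is deterministic and the argument applies within every subsequence. ∎

### 4.6. Propagation

**Proposition 4.7 (Strongly attached labels).** *There is $C_2=C_2(d,p)$ with the following property. If $\beta=o(\log L)$ and $n\varepsilon_n^pe^{(C_2-t)\beta}\to0$, then $\mathbf 1_{B_n(t)}\mathrm{Err}_n\to0$ in probability.*

*Proof.* We argue along a typical sequence contained in the events $B_n(t)$.

*Step 1: an upper bound on the energy.* Let $\phi$ be continuous and piecewise affine on a fine triangulation of $\Omega$, and equal to $y_i$ near the $i$-th labeled point. Countably many such functions suffice to approximate $u_\infty$ in $\mathrm W^{1,p}$. Indeed, a smooth interpolant can be flattened on balls of radius $h$ at an energy cost $O(h^d)$.

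In each dilated simplex where $\nabla\phi\ne0$, align a lattice with $\nabla\phi$. Keep the tiles of side $s'$ whose $\lambda$-neighborhoods lie in that simplex. On each such tile, use the affine image of the minimizer for $\alpha_1$ that has boundary values $\phi(\pi(x)/L)$. At all other unlabeled vertices use $\phi(\pi(x)/L)$, and at the labeled ones use $y_i$.

This competitor is constant near each label. By (4.12), edges not contained in a tile contribute at most $\Theta^C(s'/L+1/s')=o(\alpha^p)$ to $L^{p-d}E$. Lemma 4.4 handles the tiles. Letting $\phi\to u_\infty$, we obtain
$$\limsup_n\ \alpha^{-p}L^{p-d}E(u_n)\le\int_\Omega|\nabla u_\infty|^p. \tag{4.18}$$
By Proposition 4.6, the same bound holds with $\gamma^p$ in place of $\alpha^{-p}$. Thus Proposition 4.5 applies to $u_n$.

*Step 2: the profile attains the labels.* Let $z_i$ be the site whose cell contains the $i$-th label. On $B_n(t)$, edges of length at most $1/5$ in $\Lambda(z_i,3)$ have weight at least $e^{t\beta}$. The proof of (4.11), followed by (4.18) and $\alpha\le\theta^C$, gives
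$$|y_i-(\bar u_n)_{z_i}|^p\le Ce^{-t\beta}mE(u_n)\le Ce^{(C_2-t)\beta}n\varepsilon_n^p\to0 .$$

The variable $\varrho_{z_i}$ is tight. By Lemma 4.1(1), so is the least $T'$ such that $|\log Z-b|\le T'\beta$ on $G\cap\Lambda(z_i,\varrho_{z_i}+6)$. Along our sequence, we may therefore chain cell means through any hole containing $z_i$, with $T'$ in place of $T$. This gives
$$|(\bar u_n)_{z_i}-U_n(z_i)|\le\theta^CE(u_n)^{1/p}\le\theta^CL^{d/p-1}\to0 .$$

*Step 3: identification of the limit.* By Step 2, Proposition 4.5(1) and (4.9), the difference between $u_n$ and its profile tends to zero uniformly. A subsequence of $u_n(L\,\cdot)$ therefore converges uniformly to a continuous function $V$ that interpolates the labels. Proposition 4.5(2) and Step 1 give $\int|\nabla V|^p\le\int|\nabla u_\infty|^p$. By uniqueness, $V=u_\infty$. ∎

### 4.7. Proof of Theorem 3.1

*Part 1, sufficiency.* Suppose that $\tau_n\to-\infty$. Since $\log(n\varepsilon_n^p)\ge-(p-d)\log L$, we have $\beta=o(\log L)$. Proposition 4.7 applies for every $t$. Let $t\to-\infty$ and use (4.6).

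*Part 1, necessity.* If $\tau_n\not\to-\infty$, then $n\varepsilon_n^pe^{t_0\beta}\ge c$ along a subsequence, for some $t_0$. Suppose that $\mathrm{Err}_n\to0$ in probability. Then $J_n\to0$ and
$$\mathrm{Dev}_n\to\min_{a\in\mathbb R}\|u_\infty-a\|_{L^1(\Omega)}>0$$
in probability. However, Proposition 4.3 with $t=-t_0-C_1$ shows that $\mathbf 1_{A_n(t)}\mathrm{Dev}_n\to0$ in probability along the subsequence. This contradicts (4.5).

*Part 2.* If $\tau_n\to+\infty$, Proposition 4.3 gives $\mathbf 1_{A_n(t)}\mathrm{Dev}_n\to0$ in probability for every $t$. Let $t\to\infty$ and use (4.6).

*Part 3.* Here $\beta\to\infty$ and $|\log(n\varepsilon_n^p)|\le t_0\beta$ for some $t_0$. Apply Proposition 4.3 with $t=-t_0-C_1-1$. If $\beta=o(\log L)$, also apply Proposition 4.7 with $t=t_0+C_2+1$. Both conclusions follow from (4.5). ∎

*Proof of Remark 3.3.* The weights are local and invariant under isometries, and beyond this we used only (4.1) and Lemma 4.1.

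For a nonnegative combination of sizes, replace $Z$ by the corresponding combination. Then (4.1) and parts 1 and 3 of the lemma still hold. Part 2 of the lemma was needed only for (4.5).

For distinct indices and $k=o(m)$, inequality (4.2) holds with $m_0/2$ in place of $m_0$, and (4.3) retains only the term $l=1$. The lemma follows as before, with different constants. Excluding $x$ and $y$ from the tuples costs a factor $1-O(k/m)$ in the lower bound of (4.1), wherever the small cubes are regular. ∎

## 5. Conclusion

For uniform data and clique hyperedges, the hyperedge size enters the consistency criterion only through $k/\sqrt{n\varepsilon^d}$. At polynomial length-scales in the well-posed range, the method tolerates hyperedges almost a factor $\log n$ larger than those at which its weights stop concentrating. At larger sizes, a fluctuation of a bounded number of standard deviations in the point counts near the labels is enough to cause collapse.

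We have not determined the limiting probabilities in the random case, nor whether collapse has probability tending to one when $\beta_n\gg\log(1/\varepsilon_n)$. Soft kernels also remain open. Their product weights shrink the hyperedges as $k$ grows, so we expect the threshold to depend on the behavior of $\eta$ at the origin.
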